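# Smoothed Instance Optimality for Best Arm Identification under Additive Transfer

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the additive transfer bandit problem, a learner pulls $n$ source arms in order to identify the best of $m$ target arms. Each target mean is a known sum of univariate functions of the source means. The change-of-measure lower bound $T^*(\mu)\log(1/\delta)$ describes the cost as $\delta\to0$, but at moderate confidence it can be too small by a factor of order $n$, even when $m=2$. We prove that a small random perturbation of the means repairs this failure. For every additive transfer function, with no smoothness or monotonicity required, there is one algorithm that is correct on all Gaussian instances and has the following guarantee. With probability $1-\eta$ over a perturbation of size $\rho$ of any unknown instance in $[-1,1]^n$, it uses
$$\tilde O\big((T^*(\mu)+n/\rho^2)\log^2(m/\eta)\log(1/\delta)\big)$$
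samples. The term $n/\rho^2$ is necessary, and the statement is false without additivity. The result concerns sample complexity only: the algorithm is not computationally efficient.

## I. Introduction

This paper asks how many samples it takes to transfer knowledge between two multi-armed bandit instances through a known nonlinear map. We use the additive model of Neopane, Ramdas and Singh [1]. They gave a general best arm identification (BAI) algorithm, T-LUCB, observed that its guarantee loses a polynomial factor in a special case, and conjectured that such losses are the price of generality.

The natural benchmark is the characteristic time $T^*(\mu)$, which bounds from below the cost of every correct algorithm on the instance $\mu$ [2]. For linear transfer it is attainable up to $\log m$ and other logarithms. For nonlinear transfer, every algorithm can be made to lose a factor of order $n$ [3]. In the worst case, then, nonlinearity has a polynomial price.

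We show that in the smoothed model of Spielman and Teng [4] the price is polylogarithmic, for every additive transfer function. The only other cost is $n/\rho^2$, the number of pulls needed to observe each mean at the scale $\rho$ of the perturbation.

**Some Motivating Examples.** The following problems have few target arms, each depending nonlinearly on many source arms.

- **Screening.** We want the treatment that exceeds a safety threshold in the largest number of subpopulations. Target means are sums of indicators.
- **Calibrated simulation.** The real performance of a design is a sum of component scores. Each is obtained from a simulated quantity through a calibration curve, which may have plateaus and steep regions.
- **Network configuration.** Total throughput is a sum over links of staircase functions of channel quality.

**Paper Outline.** Section II defines the problem and Section III discusses earlier work. Section IV constructs the algorithm. Section V states its guarantees and shows that the main hypotheses are needed. Section VI lists what remains open. The Appendix contains the proofs.

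## II. Problem Setup

**Transfer Best Arm Identification.** A pull of source arm $i\in[n]$ returns an independent $N(\mu_i,1)$ reward. The $m\ge2$ target arms cannot be pulled. Their means are
$$\nu_a(\mu)=\sum_{i=1}^n f_{a,i}(\mu_i),$$
where the functions $f_{a,i}:\mathbb R\to\mathbb R$ are known. Let $a^*(\mu)$ be the maximizer of $\nu_a(\mu)$, with ties broken toward the smallest index. An algorithm stops after $\tau$ pulls and returns an arm $\hat a$.

**Characteristic Time.** Call $w\in[0,\infty)^n$ a *certificate* for $\mu$ if
$$\sum_i w_i(\mu_i-y_i)^2<2\quad\Longrightarrow\quad a^*(y)=a^*(\mu). \tag{1}$$
The characteristic time $T^*(\mu)$ is the infimum of $\sum_iw_i$ over all certificates. The set of instances certified by a given $w$ is closed, so $T^*$ is measurable. Also, $a^*$ is constant near any point at which $T^*$ is finite.

**Definition 1 ($\delta$-correct).** An algorithm is $\delta$-correct if $\mathbb P_\mu(\tau<\infty,\ \hat a\ne a^*(\mu))\le\delta$ for every $\mu\in\mathbb R^n$, and $\tau<\infty$ almost surely whenever $T^*(\mu)<\infty$.

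We take $\delta\le1/10$ throughout. Let $N_i$ count the pulls of arm $i$ by a $\delta$-correct algorithm, and suppose $T^*(\mu)<\infty$. By [5, Lemma 1], $\sum_i\mathbb E_\mu[N_i](\mu_i-y_i)^2/2\ge\log(1/(2.4\delta))$ whenever $a^*(y)\neq a^*(\mu)$. Hence
$$\mathbb E_\mu\tau\ \ge\ T^*(\mu)\log\frac1{2.4\delta}. \tag{2}$$

**Definition 2 (Smooth distribution).** A distribution on $\mathbb R^n$ is $\rho$-smooth if it has a positive density $P$ with $|\log P(x)-\log P(y)|\le\|x-y\|_1/\rho$ for all $x,y$.

Adding independent Laplace noise of scale $\rho$ to any fixed or random vector gives a $\rho$-smooth distribution. Corollary 1 treats Gaussian noise.

### A. Assumptions

**Assumption 1.** Each difference $f_{a,i}-f_{b,i}$ attains its minimum and maximum on every compact interval.

This holds if the $f_{a,i}$ are continuous, and also if they take finitely many values. No constant in our bounds depends on $f$.

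## III. Related Work

Additive transfer is a special case of structured BAI [6] and of partition identification [7]. For broad classes of such problems, (2) is attained as $\delta\to0$ [2, 7, 8]. Those limits can hide the dominant cost at moderate confidence [9, 10].

The closest work is that of Chen et al. [3]. For general partitions they obtain $O(T^*(\log(1/\delta)+n^3+n\log(1/\Delta)))$, where $\Delta$ is the distance to the nearest instance with a different answer. They also prove that a factor $\Omega(n)$ is unavoidable in the worst case with $O(1)$ answers. For linear targets, a loss of $\log m$ times other logarithms suffices on every instance [3, 11, 12], but the proofs depend on linearity.

T-LUCB [1] splits the allowed error equally among the $s$ source arms that feed a target arm, and its bound for linear transfer carries a factor $s^2$. Baharav et al. [13] compare one function with a threshold, assuming a Lipschitz gradient, and pay a second-order term proportional to $n^2$. Adaptive estimation of particular functionals is studied in [14, 15]. Evaluation of linear threshold functions from exact queries under a known product distribution is studied in [16]. Smoothed analysis has been applied to bandit regret by perturbing contexts [17]. We know of no earlier smoothed guarantee relative to $T^*$.

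Our proof borrows several ideas:

- randomized telescoping estimators, from Rhee and Glynn [18];
- sampling a few random arms very accurately, and separating search from verification, both used in [3];
- the information-theoretic analysis of Thompson sampling, from Russo and Van Roy [19];
- the principle that certificates for different answers must intersect [20];
- the minimax argument used to prove the hard-core lemma [21].

The main new ingredient is Lemma 7, together with the variance bound in Lemma 5. For any two candidate answers, it gives a statistic that separates them and can be computed from the samples prescribed for *either* one.

### A. Subsumed Settings

As shown in [1], the model contains BAI, TopK, combinatorial pure exploration and property testing. For property testing, the value $-\infty$ used in [1] can be replaced by $-1$ without changing the best arm. Our bound contains $\log^2m$, so specialized algorithms remain better when $m$ is exponential in $n$.

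## IV. Algorithm

We first build a procedure that is given a budget and a prior. We then remove both.

Fix powers of two $B\ge n$ and $\Lambda\ge\max\{1,\log m\}$. Let
$$G_B=\{x:T^*(x)\le B,\ \|x\|_\infty\le e^B\}.$$
A probability density $\pi$ is *admissible* if it vanishes outside $G_B$ and $\pi\le(e^\Lambda/m)P$ for some $\sqrt{n/B}$-smooth $P$. Fix such a $\pi$ and $P$. For $x\in G_B$, let $w(x)$ be the lexicographically first certificate with positive integer entries and sum at most $3B$. One exists by rounding up.

For a sufficiently large absolute constant $C_0$, set
$$L=\lceil C_0\log 2B\rceil,\quad \Gamma=L^5\Lambda,\quad M=L^3\Gamma,\quad J=400\Lambda,\quad t_k=64L\,4^k .$$
Choose integers $d,K$ with $N:=2^d\in[400L,800L)$ and $4^K\in[L^7B,4L^7B)$. Then $K\le L$.

**Cells.** A cell of level $k$ is an interval $Q=[j2^{-k},(j+1)2^{-k})$. Write $|Q|$ for its length, $z_Q$ for its center, and $\lambda Q$ for the closed concentric interval of length $\lambda|Q|$. Let $\hat\mu_{i,k}$ be the mean of the first $t_k$ rewards of arm $i$. An arm is *at level* $s$ if it has been pulled $t_s$ times. To *initialize* is to bring all arms to the least level $s_0$ with $3\cdot2^{-s_0}\le\sqrt{n/B}$. This costs $O(LB)$ pulls.

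At the start of each round, an arm at level $s$ is assigned a directed graph. We omit the index $i$ when discussing one arm.

- The root $O$ is the level-$s$ cell containing $\hat\mu_{i,s}$. Put $I=3O$.
- If $s+d>K$, the root is the only node and is a leaf. Otherwise its successors are the $2N$ cells of level $s+d$ in $2O$, called *top cells*.
- The successors of a non-root node $Q$ of level $k<K$ are the four cells of level $k+1$ in $2Q$. Nodes of level $K$ are leaves.

Write $Q'\prec Q$ if $Q'$ is a strict descendant of $Q$. Let $\gamma$ be the density of $N(\hat\mu_{i,s},1/t_s)$ conditioned on $I$, and write $\gamma(A)=\int_A\gamma$.

**Designs.** For a target arm $c$ of positive prior probability, let $\pi_c$ be the current posterior of $\mu$ given $a^*(\mu)=c$. Define a measure on $I_i$ by
$$W_i^c(A)=\mathbb E_{\pi_c}\!\left[\frac{w_i(\mu)\,\mathbf 1\{\mu_i\in A\}}{\gamma_i(\mu_i)}\right].$$
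The *price* of a non-root node is
$$p^c(Q)=M|Q|^2\left(\frac{N\,W^c(I)}{|O|}+\int\frac{W^c(du)}{2|Q|+|u-z_Q|}\right). \tag{3}$$
For every node put
$$q^c(Q)=|Q|\sum_{Q'\prec Q}\frac{p^c(Q')}{|Q'|}. \tag{4}$$
This quantity is nonincreasing along paths.

A *round of design $c$* draws independent uniform variables $U_i\in[0,1]$ and starts each arm at its root. While the current node $Q$ is not a leaf and $U_i\le q^c(Q)$, it pulls arm $i$ up to the level of the successors of $Q$. It then moves to the cell of that level containing the new empirical mean. The round is aborted if that cell is not a successor, or if the next batch would take the round above $L^{16}\Lambda B$ pulls. Otherwise it is *complete*.

Informally, a mean is resolved to accuracy $r$ with probability proportional to $r^2$ times its certificate weight. Each scale therefore costs about $B$ pulls, up to the factors $L$ and $\Lambda$.

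**Comparing Two Target Arms.** Fix $a\ne b$. Put $g_i=f_{a,i}-f_{b,i}$ and $g=\nu_a-\nu_b$. Let $D=[0,\infty)$ if $a<b$, and $D=(0,\infty)$ otherwise. Then
$$a^*(y)=a\ \Rightarrow\ g(y)\in D,\qquad a^*(y)=b\ \Rightarrow\ g(y)\notin D. \tag{5}$$

The following construction has two versions. The algorithm uses the first, and its analysis uses both.

- *One-sided:* $p=p^a$, and $a$ *owns* every node.
- *Two-sided:* $p=\min\{p^a,p^b\}$. Arm $a$ owns $Q$ if $W^a(3Q)\le W^b(3Q)$, and $b$ owns it otherwise.

If some price is zero, no comparison is made. Otherwise define $q$ from $p$ as in (4). Set $R(Q)=\min_{3Q}g_i$ if $a$ owns $Q$, and $R(Q)=\max_{3Q}g_i$ if $b$ does. For a non-root node $Q'$, let $\iota(Q')$ be the maximum of $|R(Q')-R(Q)|$ over its predecessors $Q$.

List the non-root nodes of all arms that have $p\le1$, in decreasing order of $\iota/p$. The *active* nodes are those in the shortest initial segment with $\sum\gamma(Q)p(Q)\ge\Gamma$. Let $2\theta$ be the last ratio in this segment. If there is no such segment, all listed nodes are active and $\theta=0$. Thus:

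- active nodes satisfy $\iota\ge2\theta p$, and listed inactive nodes satisfy $\iota\le2\theta p$;
- the sum of $\gamma(Q)p(Q)$ over active nodes is at most $\Gamma+1$, and is at least $\Gamma$ if $\theta>0$.

Each path $Q_0,\dots,Q_k$ from any node to a leaf has a *value*. If none of $Q_1,\dots,Q_k$ is active, the value is $R(Q_k)$. Otherwise let $Q_j$ be the first active one. Its *witness* $Q^+$ is $Q_{j-1}$ if $|R(Q_{j-1})-R(Q_j)|\ge2\theta p(Q_j)$, and is otherwise a fixed predecessor attaining $\iota(Q_j)$. Consider the numbers between $R(Q_j)$ and $R(Q^+)$ that are at distance at least $\theta p(Q_j)$ from both. The value is the one closest to $R(Q_{j-1})$. For either choice of witness,
$$|\text{value}-R(Q_{j-1})|\le3\theta p(Q_j). \tag{6}$$

Fix a default path from each node to a leaf. From a non-leaf root, choose one through the top cell containing $\hat\mu_{i,s}$. Let $Q_0=O,Q_1,\dots$ be the cells containing $\hat\mu_{i,s},\hat\mu_{i,s+d},\hat\mu_{i,s+d+1},\dots,\hat\mu_{i,K}$, whether or not they are observed. We call this sequence the *true path*. Let $H_{i,j}$ be the value of the path that follows $Q_0,\dots,Q_j$ and then the default path from $Q_j$. Define
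$$Z_i=H_{i,0}+\sum_{j:\,Q_j\text{ not a leaf}}\frac{\mathbf 1\{U_i\le q(Q_j)\}}{\min\{1,q(Q_j)\}}\,(H_{i,j+1}-H_{i,j}).$$
Let $X_i$ be the part of the sum with $q(Q_j)<1$. Put
$$Z=\sum_iZ_i,\qquad \mathrm{rad}=\frac{\sum_iX_i^2}{\theta L^3}+\theta L^4\Lambda ,$$
with $\mathrm{rad}=0$ if $\theta=0$.

Since $q\le q^a$, a complete round of design $a$ reveals $Z$ and $\mathrm{rad}$. In the two-sided version, so does a complete round of design $b$. A complete round of design $a$ *rejects* $b$ if $Z-\mathrm{rad}\in D$ in the one-sided version.

> **Algorithm 1: Search and Verify** (input $B,\Lambda,\pi$)
>
> 1. Initialize. For $j=1,\dots,J$, draw $b_j$ from the posterior of $a^*(\mu)$ and play a round of design $b_j$.
> 2. Let $\hat a=b_j$ for a uniformly random $j$.
> 3. Discard all samples, reset the posterior to $\pi$, and initialize again. Play $J$ rounds of design $\hat a$.
> 4. Return $\hat a$ if every $b\ne\hat a$ was rejected in some round of step 3. Otherwise abstain.

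This uses at most $S(B,\Lambda):=1000\Lambda^2L^{16}B$ pulls. Call a procedure *sound* if, on every instance, it returns a wrong arm with probability at most $1/10$.

**Proposition 1.** Algorithm 1 is sound. If $\mu\sim\pi$, it returns $a^*(\mu)$ with probability at least $9/10$.

The minimax theorem removes the prior.

**Proposition 2.** There is a sound procedure $\mathsf A(B,\Lambda)$, using at most $S(B,\Lambda)$ pulls, with the following property. The set of $x\in G_B$ on which it returns $a^*(x)$ with probability at most $4/5$ has measure less than $me^{-\Lambda}$ under every $\sqrt{n/B}$-smooth distribution.

> **Algorithm 2** (input $f,\delta$). For $k=1,2,\dots$:
>
> 1. For each pair $(B,\Lambda)$ with $S(B,\Lambda)\le2^k$, run $\mathsf A(B,\Lambda)$ independently $\lceil20\log(2k/\delta)\rceil$ times. If more than half of these runs return the same arm, return it.
> 2. If $u=\lfloor2^k/n\rfloor\ge1$, draw $u$ fresh rewards from each arm. If $a^*$ is constant on the cube of half-width $\sqrt{2\log(8nk^2/\delta)/u}$ around their means, return that arm.

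## V. Results

Correctness does not depend on any smoothing.

**Theorem 1.** Under Assumption 1, Algorithm 2 is $\delta$-correct.

Our main result bounds its cost. The algorithm is not told $P$, $\rho$ or $\eta$.

**Theorem 2 (Smoothed instance optimality).** There is an absolute constant $C$ such that the following holds under Assumption 1. Let $\rho\in(0,1]$, let $\eta\in(0,1/2]$, and let $P$ be $\rho$-smooth. For all $\mu$ outside a set of $P$-measure at most $\eta$, Algorithm 2 satisfies
$$\mathbb E_\mu\tau\le C\,\bar T\,\log^2(m/\eta)\,\log(1/\delta)\,\ell^{20},$$
where
$$\bar T=T^*(\mu)+\frac n{\rho^2}+\log(1+\|\mu\|_\infty),\qquad \ell=\log\big(4\bar T\log(m/\eta)\big).$$

We have not optimized the power of $\ell$. The notation $\tilde O$ hides powers of $\ell$.

**Corollary 1.** Let $\mu^0\in[-1,1]^n$ be arbitrary, let $\rho\le1$, and let $\mu\sim N(\mu^0,\rho^2I_n)$. With probability at least $1-\eta$ over $\mu$,
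$$\mathbb E_\mu\tau\le\tilde O\big((T^*(\mu)+n/\rho^2)\log^2(m/\eta)\log(1/\delta)\big).$$

Whenever $T^*(\mu)\ge n/\rho^2$, this matches (2) up to logarithmic factors at every confidence level. The lower bound (2) holds even for an algorithm designed for the perturbed instance itself.

The next theorem shows that three features of the result cannot be dropped. Part (i) is a perturbed form of the OR example in [3]. Parts (ii) and (iii) use the tribes function [22]. Let $T^*_\epsilon$ be the characteristic time for returning any $\epsilon$-optimal arm [8]. It is defined like $T^*$, requiring that some one arm be $\epsilon$-optimal throughout the ellipsoid in (1).

**Theorem 3.** Below, probabilities are over $\mu$ and the run of the algorithm.

(i) *The smoothing term is necessary.* Let $\rho\le1/(6\sqrt{\log20n})$. There is an additive $f$ with $m=2$ such that every $\delta$-correct algorithm has a center $\mu^0\in[-1,1]^n$ with the following property. For $\mu\sim N(\mu^0,\rho^2I_n)$, with probability at least $1/2$,
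$$T^*(\mu)\le\rho^{-2}\quad\text{and}\quad\tau>\frac{n}{800\rho^2\log 20n}.$$

(ii) *Additivity is necessary.* Let $n=k2^k$ with $k\ge4$, and let $\mu\sim N(0,I_n)$. There is a continuous non-additive transfer function with $m=2$ for which every $\delta$-correct algorithm satisfies, with probability at least $1/8$,
$$\tau\ge\frac{n}{C\log^4n}\,(T^*(\mu)+n).$$

(iii) *A single correct answer is necessary.* For the same $n$ and $\mu$, there is an additive $f$ with $m=2^k$ for which the bound in (ii) holds with $T^*_{1/2}$ in place of $T^*$. It applies to every algorithm that returns a $\frac12$-optimal arm with error probability at most $\delta$ on all instances.

### A. Instantiations of Theorem 2

**Polynomially Many Targets.** If $m$ and $1/\eta$ are polynomial in $n$, Corollary 1 gives $\tilde O((T^*+n/\rho^2)\log(1/\delta))$. This covers the examples of Section I with arbitrary thresholds, calibration curves and staircases.

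**Majority.** A simple case shows the size of the gain.

**Corollary 2.** Let $n$ be odd, $\nu_1=\sum_i\operatorname{sign}(\mu_i)$, $\nu_2=0$, and $\mu\sim N(0,\rho^2I_n)$ with $\rho\le1$. With probability at least $0.9$, $\mathbb E_\mu\tau\le\tilde O(n\rho^{-2}\log(1/\delta))$.

The bound of [1, Theorem 2] charges here for resolving every sign. That costs $\sum_i\mu_i^{-2}$, which is typically of order $n^2/\rho^2$.

## VI. Conclusion

After a random perturbation, the characteristic time and the cost of observing the perturbation determine the sample complexity of additive transfer up to logarithmic factors. Three questions remain.

First, our algorithm uses posterior expectations of certificates and a nonconstructive minimax step. An efficient version would be valuable.

Second, the linear theory pays $\log m$ where we pay $\log^2m$. In particular, our theorem does not recover the optimal TopK bound for large $K$, so it does not settle that case of the conjecture in [1].

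Third, we have treated only Gaussian rewards.

## Appendix: Proofs of Results

Through the proof of Proposition 1, $C$ denotes absolute constants that do not depend on $C_0$. Thus $C/L$ can be made as small as needed. The two *phases* of Algorithm 1 are steps 1 and 3. In each phase we regard all rewards as drawn in advance. The symbols $\mathbb P_U,\mathbb E_U$ refer to the variables $U_i$ of the current round, with everything else fixed.

### A. Miscellaneous Results

The good event of a phase is
$$\mathcal E=\{|\hat\mu_{i,k}-\mu_i|\le2^{-k}/8\ \text{ for all } i\in[n],\ 0\le k\le K\}.$$
For every $\mu$, $\mathbb P_\mu(\mathcal E^c)\le2n(K+1)e^{-L/2}\le L^{-2}$. On $\mathcal E$, the true path is a root-to-leaf path of the graph. Each node $Q$ on it has $\mu_i\in3Q$, and it contains every node $Q$ with $\mu_i\in\frac12Q$.

**Lemma 1.** For each source arm the following hold.

(a) If $Q'\prec Q$, then $3Q'\subseteq3Q$. A node has at most three ancestors per level. Adjacent non-leaf nodes of the same level share a successor.

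(b) We have $\gamma\le24\sqrt L/|I|$. For non-root $Q$, $\gamma$ varies by a factor of at most $e$ on $3Q$.

(c) If $Q'$ is a successor of a non-root $Q$, then $\frac14p^c(Q)\le p^c(Q')\le\frac34p^c(Q)$. Prices of top cells agree within a factor $3/2$.

(d) If $Q'$ is non-root and $Q$ is $Q'$ or a predecessor of $Q'$, then $W^c(3Q)\le8p^c(Q')/(M|Q'|)$.

(e) On each non-root level, $\sum_Qp^c(Q)/|Q|\le CLM\,W^c(I)$.

*Proof.* Part (a) follows from the definition of successors.

For (b), $I$ has Gaussian mass at least $1/2$, so $\gamma\le\sqrt{t_s}$. On $I$ we have $|(\log\gamma)'|\le128L/|O|$, and $3Q$ has length at most $3|O|/N$.

For (c), the centers of $Q$ and $Q'$ differ by at most $\frac34|Q|$. Passing to $Q'$ therefore multiplies the bracket in (3) by a factor in $[1,11/4]$. For a top cell, the integral in (3) is at most half of the first term.

For (d), use the first term of (3) if $Q$ is the root. Otherwise the denominator in the integral defining $p^c(Q')$ is at most $8|Q'|$ on $3Q$.

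For (e), the first term contributes at most $3NMW^c(I)$. For the second, $\sum_Q|Q|/(2|Q|+|u-z_Q|)\le CL$, since this is a harmonic sum over at most $3\cdot2^K$ cells. ∎

Part (c) also holds for $p=\min\{p^a,p^b\}$.

Now let $\mu\sim\pi$, and consider either the search phase or the verification phase run with candidate $a^*(\mu)$. At the start of a round, let $\mathbb P_c$ denote probability given the history and $a^*(\mu)=c$. Under $\mathbb P_c$, $\mu$ has law $\pi_c$. Let $\tilde P$ be the posterior that the same rewards give under the prior $P$. Call $c$ *regular* if
$$\pi_c\le Le^\Lambda\tilde P,\qquad \sum_i\frac{W_i^c(I_i)}{|I_i|}\le L^2B,\qquad \mathbb P_c(\mathcal E)\ge1-\frac1L. \tag{7}$$
The last condition and $w_i\ge1$ imply that all prices $p^c$ are positive.

**Lemma 2.** At the start of each round, $a^*(\mu)$ is regular with probability at least $1-C/L$.

*Proof.* Let $\mathcal L_c(x)$ be the density of the history under the instance $x$. The index $c$ matters only in verification, where it specifies the candidate. Put
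$$Y_c=\frac{\int P\mathcal L_c}{\int_{\{a^*=c\}}\pi\mathcal L_c}.$$
Then $\pi_c\le(e^\Lambda/m)Y_c\tilde P$. The denominator is the joint density of the history and $\{a^*=c\}$, and the numerator integrates to one over histories. Hence $\mathbb E Y_{a^*}\le m$, and Markov's inequality gives the first condition.

For the second, fix $x$ and the sampling rule used at $x$. Let $x^u$ be $x$ with coordinate $i$ replaced by $u$. When $x_i,u\in I_i$, the ratio $\gamma_i(u)/\gamma_i(x_i)$ is the likelihood ratio of the history between $x^u$ and $x$. Since $\gamma_i$ integrates to one,
$$\mathbb E_x\frac{\mathbf 1\{x_i\in I_i\}}{\gamma_i(x_i)|I_i|}=\int\mathbb E_{x^u}\frac{\mathbf 1\{x_i,u\in I_i\}}{|I_i|}\,du\le\int_{-1}^{1}\min\{2^K,|z|^{-1}\}\,dz\le CL .$$
Here we used $2^{-K}\le|I_i|\le1$. Multiply by $w_i(x)$, sum over $i$, and average over $\pi$. This gives $\mathbb E\sum_iW_i^{a^*}(I_i)/|I_i|\le CLB$, and Markov's inequality applies.

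The third condition follows by Markov's inequality from $\mathbb P(\mathcal E^c)\le L^{-2}$. ∎

**Lemma 3.** Let $c$ be regular, let $\varphi_i:I_i\to[0,\beta]$ be determined by the history, and put $\bar\varphi=\sum_i\int\varphi_i\gamma_i$. With $\mathbb P_c$-probability at least $1-2/L$, the event $\mathcal E$ holds and
$$\bar\varphi/5-\beta L\Lambda\le\sum_i\varphi_i(\mu_i)\le5\bar\varphi+\beta L\Lambda .$$

*Proof.* Condition $\tilde P$ on the box $\prod_iI_i$. Since $|I_i|\le\sqrt{n/B}$, smoothness puts the conditional density of $\mu_i$ given the other coordinates between $\gamma_i/e$ and $e\gamma_i$. By averaging, the same holds given only $\mu_1,\dots,\mu_{i-1}$.

On $[0,1]$ we have $e^z\le1+(e-1)z$ and $e^{-z}\le1-(1-1/e)z$. So $\Phi=\sum_i\varphi_i(\mu_i)$ satisfies
$$\mathbb Ee^{\Phi/\beta}\le e^{5\bar\varphi/\beta},\qquad \mathbb Ee^{-\Phi/\beta}\le e^{-\bar\varphi/(5\beta)}.$$
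Each of the two claimed bounds therefore fails with probability at most $e^{-L\Lambda}$ under this law. By (7), the total failure probability under $\mathbb P_c$ is at most $1/L+2Le^{\Lambda-L\Lambda}\le2/L$. ∎

**Lemma 4.** If $a$ and $c$ are regular, possibly equal, then a round of design $c$ is complete with $\mathbb P_a$-probability at least $1-C/L$.

*Proof.* Leaving $Q$ costs at most $t(Q)$ pulls, where $t(O)=64LN^2/|O|^2$ and $t(Q)=256L/|Q|^2$ for other nodes. On $\mathcal E$, without the cap on the round, the $\mathbb E_U$-expected number of pulls of arm $i$ is at most $\varphi_i(\mu_i)$, where
$$\varphi_i(u)=\min\Big\{t_K,\ \sum_{Q:\,u\in3Q}q^c(Q)t(Q)\Big\}.$$
By Lemma 1(e), the sum of $p^c(Q)/|Q|$ over all non-root nodes is at most $CL^2MW^c(I)$. So the root contributes at most $CL^5MW^c(I)/|I|$ to $\int\varphi_i\gamma_i$. By Lemma 1(a,b), each other level contributes at most
$$\frac{CL^{3/2}}{|I|}\sum_Q\sum_{Q'\prec Q}\frac{p^c(Q')}{|Q'|}\le\frac{CL^{7/2}MW^c(I)}{|I|}.$$
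By (7), $\bar\varphi\le CL^{15}\Lambda B$. Also $t_K\le CL^8B$. Apply Lemma 3 under $\mathbb P_a$, and then Markov's inequality over the $U_i$. ∎

### B. Results for Additive Transfer Functions

Fix $a\ne b$ and either version of the comparison. On $\mathcal E$, let $H_i$ be the value of the true path and put $H=\sum_iH_i$. Telescoping gives
$$Z_i-H_i=X_i-\mathbb E_UX_i. \tag{8}$$
Call a non-root node *marked* if it is active or a leaf. The next lemma bounds the variance at all scales by the prices of marked nodes.

**Lemma 5.** There are functions $v_i:I_i\to[0,CL]$, determined by the history, such that
$$\int v_i\gamma_i\le CL\sum_{Q\text{ marked for arm }i}\gamma(Q)p(Q).$$
On $\mathcal E$, we have $|X_i|\le C\theta L$ and $\mathbb E_UX_i^2\le C\theta^2L\,v_i(\mu_i)$.

*Proof.* If the root is a leaf, then $X_i=0$ and we take $v_i=0$. Assume otherwise. Let $V(Q)$ be the convex hull of the values of paths from $Q$, and let $\sigma(Q)$ be the total price of the marked strict descendants of $Q$.

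*Step 1: a local bound.* Suppose $Q$ is not a leaf and $q(Q)<1$. Every strict descendant then has price below one and is listed. So a step into an inactive node $Q'$ changes $R$ by at most $2\theta p(Q')$. By (6) and Lemma 1(c), a path $Q,Q_1,\dots$ has value within $12\theta p(Q_1)$ of $R(Q)$.

Call $Q$ *critical* if it has a marked descendant $Q'$ at most two steps away. In that case Lemma 1(c) gives
$$|V(Q)|\le C\theta p(Q'). \tag{9}$$
This also applies when $Q$ is the root.

*Step 2: non-root nodes.* Suppose in addition that $Q$ is neither the root nor critical. Its four successors are unmarked, and consecutive ones share an unmarked successor. Their intervals $V(\cdot)$ therefore intersect consecutively, and their union is $V(Q)$.

By induction from the bottom of the graph, for any non-root, non-leaf $Q$ with $q(Q)<1$, the interval $V(Q)$ is covered by the intervals of the critical nodes at or below $Q$. A marked node is used in (9) by at most six of these. Hence
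$$|V(Q)|\le C\theta\sigma(Q). \tag{10}$$
Let $j\ge1$ and $q(Q_j)<1$. If one of $Q_1,\dots,Q_j$ is active, then $H_{i,j+1}=H_{i,j}$. Otherwise both numbers lie in $V(Q_j)$. In either case $|H_{i,j+1}-H_{i,j}|\le C\theta\sigma(Q_j)$.

*Step 3: the root.* Suppose $q(O)<1$. For a top cell $Q$, consider the consecutive top cells from the one containing $\hat\mu_{i,s}$ to $Q$, inclusive. Let $\sigma_0(Q)$ be the total price of the marked nodes among these cells and their descendants. We claim that
$$|H_{i,1}-H_{i,0}|\le C\theta\sigma_0(Q_1).$$
If one of these cells or of their successors is marked, this follows from (9) at the root. Otherwise their intervals $V(\cdot)$ intersect consecutively, the first contains $H_{i,0}$, and the last contains $H_{i,1}$. Summing (10) proves the claim, since each marked node is counted at most three times.

*Step 4: the variance.* Define
$$v_i(u)=\sum_{\substack{Q\text{ non-root, non-leaf}\\ q(Q)<1,\ u\in3Q}}\frac{\sigma(Q)^2}{q(Q)}\ +\ \mathbf 1\{q(O)<1\}\sum_{\substack{Q\text{ top}\\u\in3Q}}\frac{\sigma_0(Q)^2}{q(O)} .$$
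By (4), $\sigma(Q)\le q(Q)$ and $\sigma_0(Q)\le q(O)$. So $v_i\le CL$, and each of the at most $L$ terms of $X_i$ has size at most $C\theta$. The bound on $\mathbb E_UX_i^2$ follows from Steps 2 and 3 by Cauchy–Schwarz over these terms.

It remains to integrate $v_i$. For non-root $Q$, Cauchy–Schwarz and (4) give
$$\frac{\sigma(Q)^2}{q(Q)}\le\sum_{Q'\prec Q\text{ marked}}p(Q')\frac{|Q'|}{|Q|}.$$
Lemma 1(b) gives $\gamma(3Q)|Q'|/|Q|\le3e\,\gamma(Q')$. Each $Q'$ has at most $3L$ ancestors, which bounds the integral of the first sum.

Similarly, $\sigma_0(Q)^2/q(O)\le\sum p(Q')|Q'|/|O|$, over the nodes $Q'$ counted in $\sigma_0(Q)$. The density $\gamma$ decreases away from $\hat\mu_{i,s}$. Together with Lemma 1(b), this gives $\gamma(3Q)|Q'|/|O|\le3e^2\gamma(Q')/N$ for each such $Q'$. Summing over the $2N$ top cells bounds the integral of the second sum. ∎

**Lemma 6.** For every instance, on $\mathcal E$, we have $\mathbb P_U(|Z-H|>\mathrm{rad})\le2e^{-L\Lambda}$. In the one-sided version, $H\le g(\mu)$ on $\mathcal E$.

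*Proof.* If $\theta=0$, Lemma 5 gives $X_i=0$, so $Z=H$. Otherwise let $\lambda=\pm1/(\theta L^3)$, so that $|\lambda X_i|\le1/2$. The inequality $e^{z-z^2}\le1+z$ for $z\ge-1/2$ gives
$$\mathbb E_U\exp\big(\lambda(X_i-\mathbb E_UX_i)-\lambda^2X_i^2\big)\le1 .$$
Multiply over $i$, and apply (8) and Markov's inequality.

In the one-sided version, $H_i$ equals a value of $R$ or lies between two such values. Each is a minimum of $g_i$ over an interval containing $\mu_i$. For the witness this uses Lemma 1(a). ∎

**Lemma 7 (Separation).** Suppose $a$ is regular and, in the two-sided version, that $b$ is regular. Then
$$\mathbb P_a(\mathcal E,\ Z-\mathrm{rad}\in D)\ge1-C/L .$$
In the two-sided version, also $\mathbb P_b(\mathcal E,\ Z+\mathrm{rad}\notin D)\ge1-C/L$.

*Proof.* Work under $\mathbb P_a$ and on $\mathcal E$. Let $\kappa_i$ be the price of the first active node on the true path of arm $i$, or zero if there is none. We construct an instance $y$ with answer $a$ at which $g$ is smaller than $H$ by at least twice the radius.

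*Step 1: the instance $y$.* If $\mu_i\in3Q$, there is a point $y_i\in3Q$ with $g_i(y_i)\le R(Q)$. If $a$ owns $Q$, take a minimizer. Otherwise take $y_i=\mu_i$.

If the true path has no active node, apply this to its leaf. Otherwise apply it to the first active node or to its witness, whichever has the smaller $R$. By the definition of the value,
$$g(y)\le H-\theta\sum_i\kappa_i. \tag{11}$$

*Step 2: $y$ has answer $a$.* Every leaf has length at most $N2^{-K}$. So the arms with no active node contribute at most $27BN^24^{-K}\le C/L$ to $\sum_iw_i(\mu)(y_i-\mu_i)^2$.

Any other nonzero move takes place inside $3Q$, where $a$ owns $Q$, and $Q$ is either an active node $Q'$ with $\mu_i\in3Q'$ or a predecessor of such a $Q'$. Because $a$ owns $Q$, Lemma 1(d) gives $W^a(3Q)\le8p(Q')/(M|Q'|)$. In the two-sided version this uses Lemma 1(d) for both $a$ and $b$. Since $|Q|\le N|Q'|$,
$$9|Q|^2\,\mathbb E_{\pi_a}\big[w_i(\mu)\mathbf 1\{\mu_i\in3Q'\}\big]\le9|Q|^2\,\frac{e\gamma(Q')}{|Q'|}\,W^a(3Q)\le\frac{CN^2}{M}\gamma(Q')p(Q').$$
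Sum over active $Q'$ and the at most four choices of $Q$. The result is at most $CN^2(\Gamma+1)/M\le C/L$. By Markov's inequality and (1), $a^*(y)=a$ except with probability $C/L$. Then $g(y)\in D$ by (5).

If $\theta=0$, then $Z-\mathrm{rad}=H\ge g(y)$ and we are done. Assume $\theta>0$.

*Step 3: the margin.* Let $\varphi_i(u)\in[0,1]$ be the largest price of an active node $Q$ with $u\in\frac12Q$, or zero if there is none. Prices decrease along the true path, so $\kappa_i\ge\varphi_i(\mu_i)$.

The non-root nodes containing $u$ form a chain of successors. By Lemma 1(c),
$$\varphi_i(u)\ge\tfrac14\sum_{Q\text{ active}}p(Q)\mathbf 1\{u\in\tfrac12Q\}.$$
Since $\gamma(\frac12Q)\ge\gamma(Q)/(2e)$, we get $\bar\varphi\ge\Gamma/(8e)$. By Lemma 3, $\sum_i\kappa_i\ge\Gamma/200$ except with probability $2/L$.

*Step 4: the radius.* By Lemma 1(b,e), $p\le p^a$ and (7), the marked leaves of all arms satisfy
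$$\sum\gamma(Q)p(Q)\le CL^{3/2}M4^{-K}\cdot L^2B\le\Gamma .$$
The sum over all marked nodes is therefore at most $3\Gamma$. Lemmas 3 and 5 give $\sum_iv_i(\mu_i)\le CL\Gamma$ except with probability $2/L$. On that event $\mathbb E_U\sum_iX_i^2\le C\theta^2L^2\Gamma$. By Markov's inequality, $\sum_iX_i^2\le\theta^2L^3\Gamma/1000$ except with probability $C/L$. In that case $\mathrm{rad}\le\theta\Gamma/400$.

Combining these steps with Lemma 6 and (11),
$$Z-\mathrm{rad}\ge H-2\,\mathrm{rad}\ge g(y)\in D .$$
Since $D$ is an upper half-line, the first claim follows.

For the second claim, work under $\mathbb P_b$. Choose $y_i$ with $g_i(y_i)\ge R(Q)$, by taking a maximizer if $b$ owns $Q$ and $y_i=\mu_i$ otherwise. Use whichever of the active node and its witness has the larger $R$. This gives $g(y)\ge H+\theta\sum_i\kappa_i$. Steps 2–4, with $b$ in place of $a$, give $Z+\mathrm{rad}\le g(y)\notin D$. ∎

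**Proof of Proposition 1.** *Soundness.* Fix any $\mu$, and suppose the candidate $\hat a$ differs from $b=a^*(\mu)$. Then $g(\mu)\notin D$. On $\mathcal E$ we have $H\le g(\mu)$, so rejecting $b$ requires $Z-\mathrm{rad}>H$. By Lemma 6, $b$ is ever rejected with probability at most $L^{-2}+2Je^{-L\Lambda}\le1/10$.

*Search.* Fix the history before round $j$, and let $\bar{\mathbb P}$ be probability given that history. Let $\mathrm{tv}(a,b)$ be the total variation distance between the laws, under $\mathbb P_a$ and $\bar{\mathbb P}$, of the observations in a round of design $b$. These observations include the $U_i$.

Let $a\ne b$ be regular. Run both designs on the same rewards and the same $U_i$, and let $Z$ be the two-sided statistic. The events
$$F_b=\{\text{design }b\text{ is complete},\ Z\in D\},\qquad F_a=\{\text{design }a\text{ is complete},\ Z\notin D\}$$
are disjoint, and each is determined by the observations of its own design. By Lemmas 4 and 7, both $\mathbb P_a(F_b)$ and $\mathbb P_b(F_a)$ are at least $1-C/L$. Since $\bar{\mathbb P}(F_a)+\bar{\mathbb P}(F_b)\le1$,
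$$\mathrm{tv}(a,b)+\mathrm{tv}(b,a)\ge0.8 .$$

Given the history, $a^*$ and $b_j$ are independent with a common law $\alpha$. By Pinsker's inequality, the conditional mutual information between $a^*$ and round $j$ is at least
$$\sum_{a,b}\alpha_a\alpha_b\big(\mathrm{tv}(a,b)^2+\mathrm{tv}(b,a)^2\big)\ge0.32\ \bar{\mathbb P}(b_j\ne a^*,\text{ both regular}).$$
By the chain rule, the expectations of these informations sum to at most $\log m\le\Lambda$. Lemma 2 applies to $b_j$ as well as to $a^*$, because they have the same joint law with the history. Hence
$$\mathbb P(\hat a\ne a^*)\le\frac{\Lambda}{0.32J}+\frac CL\le0.02 .$$

*Verification.* Run step 3 with candidate $a^*(\mu)$. By Lemma 2 and Markov's inequality, $a^*$ is regular in at least $J/2$ rounds, except with probability $C/L$. By Lemmas 4 and 7, each such round rejects any given $b\neq a^*$ with conditional probability at least $1/2$. So verification fails with probability at most $C/L+m2^{-J/2}\le0.02$. A union bound over the two phases completes the proof. ∎

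**Proof of Proposition 2.** We use Sion's theorem [23] in the following form. If $\Psi$ and $\Pi$ are nonempty convex subsets of a Hilbert space and $\Pi$ is weakly compact, then $\sup_{\psi\in\Psi}\min_{\pi\in\Pi}\langle\psi,\pi\rangle=\min_{\pi\in\Pi}\sup_{\psi\in\Psi}\langle\psi,\pi\rangle$.

Let $\Psi\subset L^2(G_B)$ consist of the functions $\psi(x)=\mathbb P_x(\text{return }a^*(x))$ of sound procedures with budget $S(B,\Lambda)$. It is convex, because we may choose at random between two procedures.

The admissible densities form a convex set, because mixtures of $\rho$-smooth densities are $\rho$-smooth. This set is bounded in $L^2(G_B)$, because $G_B$ is bounded and a $\rho$-smooth density is at most $(2\rho)^{-n}$. If it is empty, then $G_B$ itself has measure less than $me^{-\Lambda}$ under every $\sqrt{n/B}$-smooth law, and always abstaining suffices. Otherwise its norm closure $\Pi$ is weakly compact.

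By Proposition 1 and continuity, $\sup_\psi\langle\psi,\pi\rangle\ge0.9$ on $\Pi$. So some $\psi\in\Psi$ has $\langle\psi,\pi\rangle>0.8$ for every admissible $\pi$. Suppose a $\sqrt{n/B}$-smooth $P$ gave the set $\{x\in G_B:\psi(x)\le0.8\}$ mass at least $me^{-\Lambda}$. Then $P$ conditioned on this set would be admissible, a contradiction. ∎

**Proof of Theorem 1.** Stage $k$ uses at most $k^2$ pairs $(B,\Lambda)$. By soundness and Hoeffding's inequality, each vote returns a wrong arm with probability at most $\delta/(4k^4)$. The cube misses $\mu$ with probability at most $\delta/(4k^2)$. These errors sum to less than $\delta$.

If $T^*(\mu)<\infty$, then $a^*$ is constant near $\mu$. By Borel–Cantelli, the cubes almost surely shrink to $\mu$, so the algorithm stops. ∎

**Proof of Theorem 2.** For each power of two $B\ge n/\rho^2$, the law $P$ is $\sqrt{n/B}$-smooth. Let $\Lambda_B$ be the least power of two that is at least $\log(2mB/\eta)$. The exceptional sets in Proposition 2 for the pairs $(B,\Lambda_B)$ have total measure at most $\sum_B\eta/(2B)\le\eta$.

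Let $\mu$ lie outside them, with $\bar T<\infty$, and let $B$ be the least power of two that is at least $\bar T$. Then $\mu\in G_B$, and $\mathsf A(B,\Lambda_B)$ succeeds on $\mu$ with probability above $4/5$. Let $k^*=\lceil\log_2S(B,\Lambda_B)\rceil$. By Hoeffding's inequality, each stage $k\ge k^*$ that is reached ends the algorithm with probability at least $7/8$.

For fixed $B$, the budgets grow geometrically with $\Lambda$. So stage $k$ costs at most $Ck2^k\log(2k/\delta)$ pulls, and
$$\mathbb E_\mu\tau\le Ck^*2^{k^*}\log(2k^*/\delta).$$
Finally, $L\le C\ell$ and $\Lambda_B\le C\ell\log(m/\eta)$. Hence $2^{k^*}\le C\bar T\log^2(m/\eta)\ell^{18}$ and $k^*\le C\ell$, which gives the bound. ∎

**Proof of Corollary 1.** Let $\beta=\sqrt{2\log2n}$. Put $h(z)=z^2/2$ for $|z|\le\beta$, and $h(z)=\beta|z|-\beta^2/2$ otherwise. The density $P(x)\propto\exp(-\sum_ih((x_i-\mu_i^0)/\rho))$ is $(\rho/\beta)$-smooth.

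We have $h(z)\le z^2/2$ and $\int e^{-h}\le\sqrt{2\pi}\,(1+1/(2n))$. So the Gaussian density is at most $2P$ everywhere. Apply Theorem 2 to $P$ with $\eta/4$ in place of $\eta$. Outside a further event of probability $\eta/2$, we have $\|\mu\|_\infty\le1+\sqrt{2\log(4n/\eta)}$, and the last term of $\bar T$ is absorbed in $\tilde O$. ∎

### C. Results for Lower Bounds and Instantiations

**Lemma 8.** Suppose $a^*(z)=2$ and $a^*(z^l)=1$ for $l=1,\dots,h$. Suppose the vectors $z^l-z$ have disjoint supports and entries of size at most $\Delta$. Then, for $t=h/(25\Delta^2)$, every $\delta$-correct algorithm has $\frac1h\sum_l\mathbb P_{z^l}(\tau>t)\ge0.7$.

*Proof.* Truncate the algorithm after $\lfloor t\rfloor$ pulls. The divergences $\mathrm{KL}(\mathbb P_z\|\mathbb P_{z^l})$ sum to at most $t\Delta^2/2$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $0.1$. Now use $\mathbb P_z(\tau\le t,\hat a=1)\le\delta$ and $\mathbb P_{z^l}(\tau\le t,\hat a\ne1)\le\delta$. ∎

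**Proof of Theorem 3.** (i) Let $r=2\rho\sqrt{2\log20n}$, $\nu_1=\sum_i\mathbf 1\{\mu_i>r\}-\frac12$, and $\nu_2=0$. A vector $z\sim N(0,\rho^2I_n)$ has $\|z\|_\infty\le r/2$ with probability at least $0.9$. In that case $z^l=z+2re_l$ has the certificate $(8/r^2)e_l$, and Lemma 8 applies with $h=n$ and $\Delta=2r$. By averaging, some center $\mu^0=2re_l$ gives the stated event probability at least $0.63$.

(ii) Split the arms into $2^k$ blocks of size $k$. Set $\nu_2=0$ and
$$\nu_1=\max_l\ \min_{i\in\text{block }l}\ \sin(\pi\mu_i/r).$$
Call a block *full* if all its sines are positive. This has probability $2^{-k}$. Below, $o(1)$ refers to $r\to0$ with $k$ fixed, uniformly over algorithms.

For $z\sim N(0,I_n)$, obtain $z^l$ by adding $r$ to each coordinate in block $l$ whose sine is negative. The law of $z^l$ is within $o(1)$, in total variation, of the law of $\mu$ given that block $l$ is full. With probability $(1-2^{-k})^{2^k}\ge1/4$, the vector $z$ has no full block. Then $l$ is the only full block of $z^l$, and Lemma 8 applies almost surely with $h=2^k$ and $\Delta=r$. Summing over $l$,
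$$\mathbb P\big(\tau>2^k/(25r^2),\ \text{exactly one block is full}\big)\ge0.175-o(1).$$

By a union bound, the probability that a full block has a coordinate within $r/(100k)$ of $r\mathbb Z$ is at most $0.02+o(1)$. Outside this event, putting weight $2(100k/r)^2$ on each arm of the full block gives a certificate. For small $r$ we obtain $T^*+n\le Ck^3/r^2$, and the claim follows from $2^k=n/k$.

(iii) Let $\nu_l$ count the positive sines in block $l$. If exactly one block is full, it is the only $\frac12$-optimal arm. The weights from (ii) certify its $\frac12$-optimality. In the proof of Lemma 8, replace $\{\hat a=1\}$ by $\{\hat a=l\}$. These events are disjoint, so their average probability under $z$ is at most $2^{-k}\le0.1$. The rest of the proof of (ii) is unchanged. ∎

**Proof of Corollary 2.** Fix a small absolute constant $\alpha>0$ and put $h=\alpha^2\rho/\sqrt n$. Since $n$ is odd, $\mathbb P(|\nu_1|<\alpha\sqrt n)\le C\alpha$. The number of $i$ with $|\mu_i|<h$ has mean at most $\alpha^2\sqrt n$, so it exceeds $\alpha\sqrt n/4$ with probability at most $4\alpha$.

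Outside these events, any $y$ with a different answer changes the sign of at least $\alpha\sqrt n/4$ coordinates with $|\mu_i|\ge h$. It moves each of them by at least $|\mu_i|$. So
$$w_i=\frac{8\cdot\mathbf 1\{|\mu_i|\ge h\}}{\alpha\sqrt n\,\mu_i^2}$$
is a certificate. Its expected sum is at most $8n/(\alpha^3\rho^2)$. By Markov's inequality, $T^*(\mu)\le Cn/\rho^2$ with probability at least $0.95$. Apply Corollary 1 with $\eta=0.05$. ∎
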